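# A Polynomial-Time Approximation Scheme for Cardinality-Constrained Bilevel Capacity Expansion in the Plane with Bounded Travel Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cardinality-constrained bilevel capacity expansion problem (CCBCEP) asks which $\tau$ road links to widen, and by how much, in order to minimize total travel time at user equilibrium plus construction cost. The existing algorithm for it finds approximate stationary points, and closely related problems are APX-hard on general graphs. We prove that CCBCEP has a deterministic polynomial-time approximation scheme under three conditions: the nodes are points in the plane, travel times have the BPR form with a fixed power, and speeds are bounded. The last condition means that free-flow times are at least straight-line distances and that, under every feasible plan, equilibrium times between nodes are at most a fixed multiple of those distances. Links may cross, the numbers of origin–destination pairs and expanded links are unrestricted, and the cardinality constraint is met exactly. The problem remains strongly NP-hard under these conditions. The main tool is a certificate that bounds all trip times from below while passing only logarithmically many bits across each square of a quadtree. The running time has a very large exponent, so the result is theoretical.

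## 1 Introduction

In a bilevel capacity expansion problem (BCEP), a planner adds capacity to roads and travelers respond by choosing their quickest routes (Abdulaal and LeBlanc, 1979). Since only a few construction projects can be carried out, Guo and Li (2025) introduced the cardinality-constrained version, CCBCEP, in which the planner also selects at most $\tau$ links to expand. Their algorithm converges to approximate Karush–Kuhn–Tucker points. They could compare its output with the global optimum only on an 18-link network, by enumeration.

This leaves a basic question: can a plan within a prescribed percentage of the global optimum be found in polynomial time? For related models on arbitrary graphs, the answer is no unless P = NP. Roads, however, lie on a map, and traffic moves within a limited range of speeds. We show that these two properties suffice for a positive answer.

Specifically, suppose that the nodes lie in the plane, that travel times have the Bureau of Public Roads (BPR) form with power $p$, and that every free-flow time is at least the length of its link. Suppose also that, under every feasible plan, the equilibrium time between any two nodes is at most $\Lambda$ times their distance. For fixed $p$, $\Lambda$ and $\epsilon>0$, we compute in polynomial time a plan with at most $\tau$ expanded links whose cost, evaluated at its exact equilibrium, is at most $1+\epsilon$ times the optimum (Theorem 4.9). The same holds for the classical BCEP and for discrete lane additions.

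### 1.1 Our approach

We first approximate the equilibrium travel time by a scaled difference of two Beckmann value functions. Minimizing this difference requires an upper bound on one function and a lower bound on the other. A flow provides the upper bound. The lower bound requires link prices, together with a proof that no route is too cheap at those prices. A dynamic program over a quadtree searches for the plan and both bounds at once.

The lower bound is the main difficulty. Geometric approximation schemes usually force routes through a few portals, which can only overestimate distances. An optimizer using such estimates could overlook a shortcut that selfish travelers would take. We therefore construct a certificate that is valid for every route, whichever plan and prices the optimizer chooses. Its state has $O(\log n)$ bits on an instance with $n$ links and trips, even when trips occur at all length scales.

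### 1.2 Related work

Work on BCEPs offers three kinds of guarantee: stationarity, global optimality without a polynomial time bound, and approximation.

The first includes the value function methods of Meng et al. (2001) and Guo and Li (2025). Tian et al. (2026) approximate the objective by a difference quotient of a perturbed value function. Our Proposition 3.1 is a variant of that idea in which demand is perturbed. Cheng and Jiang (2026) give related network-independent bounds on the cost of approximate equilibria.

The second includes mixed-integer formulations and branching algorithms (Wang and Lo, 2010; Rey and Levin, 2024).

The third begins with Marcotte (1986). For capacities built from zero at linear cost, Gairing et al. (2017) prove APX-hardness, give constant approximation ratios, and solve the single-destination case. Roughgarden (2006) proves hardness of approximation for link removal. Fotakis et al. (2012) give a quasi-polynomial additive approximation for link removal when there are few paths and all are short. Closest to our result, Bhaskar et al. (2014) study improvement under a monetary budget. They show that $4/3$ is the best possible ratio for affine travel times on general graphs, and they give a fully polynomial scheme for series-parallel networks with one origin–destination (OD) pair. We know of no earlier polynomial-time scheme for equilibrium network design on geometric networks with many OD pairs.

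We borrow shifted quadtrees and portals from Arora (1998), and the shifting argument from Baker (1994). Badly cut objects are treated separately, as in Cohen-Addad et al. (2021). Our binary-counter schedule follows the indexing of Fenwick (1994). Paying for a few duplicates to obtain worst-case distance bounds is in the spirit of clan embeddings (Filtser and Le, 2021).

### 1.3 Organization

Section 2 states the problem and assumptions, and Section 3 reformulates it. Section 4 develops the algorithm, and Section 5 concludes. Proofs are in Appendix A.

### 1.4 Notation

Distances in the plane, including distances to sets, are measured in the maximum norm $\|\cdot\|$. Another norm would change $\Lambda$ by a constant factor. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$ and $\Lambda$, and do so polynomially. The accuracy parameter $\delta$ is a sufficiently small power of two.

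## 2 Problem Setting

Consider a directed network whose nodes are distinct rational points in the plane. Link $a\in\mathcal A$ runs from $a^-$ to $a^+$ and has length $\lambda_a=\|a^+-a^-\|>0$. Links may be parallel and may cross without meeting. OD pair $w\in\mathcal W$ has demand $d_w>0$ from $w^-$ to $w^+$, and $\lambda_w=\|w^+-w^-\|>0$. Put
$$n=|\mathcal A|+|\mathcal W|,\qquad W=\sum_w d_w\lambda_w .$$
With added capacity $y_a$ and flow $v_a$, the travel time on link $a$ is
$$t_a(y_a,v_a)=t_{a,0}+b_a\Big(\frac{v_a}{c_a+y_a}\Big)^p,$$
where $b_a\ge0$, $c_a>0$, and $p$ is a fixed positive integer. The feasible plans form the set
$$\Upsilon_\tau=\{y:0\le y\le u,\ |\operatorname{supp}(y)|\le\tau\}.$$
The construction cost is $G(y)=\sum_aG_a(y_a)$. Each $G_a$ is nonnegative, nondecreasing and computable in polynomial time. It need not be convex or continuous. All numerical data are rational and encoded in binary.

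Let $T(y)$ be the total travel time at user equilibrium (UE), which is the same for all equilibria under $y$. For a weight $\eta\ge0$, CCBCEP is
$$\inf_{y\in\Upsilon_\tau}F^*(y),\qquad F^*(y)=T(y)+\eta G(y).$$

Fix a positive integer $\Lambda$.

**Assumption 2.1.** Every link satisfies $t_{a,0}\ge\lambda_a$.

**Assumption 2.2.** For every $y\in\Upsilon_\tau$ and all nodes $x,x'$, the quickest path from $x$ to $x'$ at UE takes time at most $\Lambda\|x-x'\|$.

Assumption 2.1 alone is a choice of units. Together, the assumptions give $W\le T(y)\le\Lambda W$. Assumption 2.2 is a promise that the algorithm does not verify. It holds automatically if an uncongested alternative of speed $1/\Lambda$, such as walking, is available between nodes. It also holds if free-flow times between nodes are within a constant factor of distance and equilibrium congestion slows each link by at most a constant factor.

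## 3 Our Model

### 3.1 Approximate reformulation

We allow travelers to *walk* along any straight segment at cost $\Lambda$ per unit length. A *route* $P$ is a sequence of links and walks, and $\operatorname{len}(P)$ is its total length. Given link prices $\ell\ge0$, let $\operatorname{cost}_\ell(P)$ be the sum of its link prices and walking costs. Let $\operatorname{dist}_\ell(x,x')$ be the least cost of a route between two points, and set
$$D(\ell)=\sum_wd_w\operatorname{dist}_\ell(w^-,w^+)\le\Lambda W .$$
The function $\operatorname{dist}_\ell$ satisfies the triangle inequality and is $\Lambda$-Lipschitz in each argument. If $\ell\ge t_0$, a cheapest route for $w$ has length at most $\Lambda\lambda_w$. It can be chosen to turn only at nodes, to repeat no link, and to have no two consecutive walks.

Define
$$f_a(y_a,v)=\int_0^vt_a(y_a,s)\,ds,\qquad f_a^*(y_a,\ell_a)=\sup_{v\ge0}\{\ell_av-f_a(y_a,v)\}\in[0,\infty].$$
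The function $f_a^*$ is nondecreasing in both arguments, convex in $\ell_a$, and zero for $\ell_a\le t_{a,0}$.

For $\theta\in[1,2]$, let $g_\theta(y)$ be the minimum of $\sum_af_a(y_a,v_a)$ plus total walking cost, over all flows serving the demand $\theta d$. This is the program of Beckmann et al. (1956) with walks added. Its standard dual (see Fukushima, 1984) is
$$g_\theta(y)=\max_{\ell\ge t_0}\Big\{\theta D(\ell)-\sum_af_a^*(y_a,\ell_a)\Big\}.\tag{1}$$
Indeed, $f_a+f_a^*\ge\ell_av_a$ gives "$\ge$". Equality holds for an optimal flow $v$ and $\ell=t(y,v)$, because that flow uses only cheapest routes.

Our surrogate objective is
$$J(y)=g_\theta(y)-g_1(y)+(\theta-1)\eta G(y).$$

**Proposition 3.1.** Under Assumptions 2.1 and 2.2, for $\theta\in(1,2]$ and $y\in\Upsilon_\tau$,
$$F^*(y)\le \frac{J(y)}{\theta-1}\le F^*(y)+(\theta^p-1)\Lambda W .$$

It therefore suffices to minimize $J$ within an additive error $O(\delta)W$. This task requires only Assumption 2.1. Since walks are available, $J$ is defined even if the network is disconnected.

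### 3.2 Properties

The assumptions do not make exact optimization easy.

**Proposition 3.2.** For every $p$, CCBCEP is strongly NP-hard under Assumptions 2.1 and 2.2 with $\Lambda=3$. On these instances it has no fully polynomial approximation scheme unless P = NP.

Call an instance *normalized with width $\Delta$* if all $\lambda_a$ and $\lambda_w$ are at least $1$ and all nodes lie in $[0,\Delta]^2$.

**Proposition 3.3.** Under Assumption 2.1, one can find in polynomial time subinstances with disjoint link sets and disjoint OD sets such that:

1. After translation and a common rescaling of lengths, times and costs, each subinstance is normalized with width $(n/\delta)^{O(1/\delta)}$.
2. If $J^j$ is the surrogate of subinstance $j$ in the original units, and $\mathcal A_0$ is the set of links in no subinstance, then for every $y$,
$$\Big|J(y)-\sum_jJ^j(y)-(\theta-1)\eta\sum_{a\in\mathcal A_0}G_a(y_a)\Big|=O(\delta)W .$$

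## 4 Solution Algorithm

### 4.1 Idea

Each square of a quadtree stores a coarse table of claimed distances. The claims are verified by potential functions, whose increases must be bounded by the tables of smaller squares and by link prices. Three obstacles arise.

First, verifying each level against the next would accumulate error over logarithmically many levels. We assign ranks to squares as in a binary counter and verify each table against tables of higher rank. Lower ranks have finer precision, so the errors form a convergent series.

Second, a route can zigzag across a quadtree line, which couples the data on its two sides. We make the counter run faster near these lines. Low ranks, whose data are expensive, then occur on few squares along any boundary.

Third, verification must end. A square of the highest rank justifies its table by paying for its own copy of the nearby link prices. Those links cannot be expanded. With a randomly shifted quadtree, each link is affected with probability $O(\delta)$.

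### 4.2 Implementation and analysis

Through Proposition 4.8, the instance is normalized with width $\Delta$ and satisfies Assumption 2.1.

#### 4.2.1 The quadtree

Let $R$ be the least power of two with $R\ge8\Lambda\Delta/\delta$. Put $r_i=R2^{-i}$, and define $I$ by $r_I=2^{-7}$. Let $K=2^H$ be the least power of two with $K\ge I/\delta$. Thus $K=O(\delta^{-1}\log(\Delta/\delta))$.

For $0\le k\le H$, let $\delta_k$ be the largest power of two not exceeding $\delta/(H-k+1)^2$. These numbers are nondecreasing and sum to at most $2\delta$.

Choose $\xi_1,\xi_2$ independently and uniformly among the multiples of $r_I/K$ in $[0,R/2)$. The *root* is $[-\xi_1,R-\xi_1)\times[-\xi_2,R-\xi_2)$. A *square of depth $i$* is one of its half-open dyadic subsquares of side $r_i$. Let $L_i$ be the union of the lines of the corresponding infinite grid. For $j\le I$ and any fixed set of diameter at most $s$, where $s\ge r_I/K$,
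$$\mathbb E\,[\text{number of lines of }L_j\text{ meeting the set}]=O(s/r_j).\tag{2}$$
This holds because the shift is uniform modulo $r_j$ for $j\ge1$, and $L_0\subset L_1$. The algorithm will try every shift.

#### 4.2.2 Lower bounds on trip times

For a square $S$ of depth $i$ with center $z_S$, define its *clock*
$$\kappa(S)=i+1+\frac1K\sum_{j=0}^i\Big(\frac{r_j}{200r_i+\|z_S-L_j\|}\Big)^2 .$$
The *increment* of $S$ is its clock minus that of its parent. A point is *exposed* if the depth-$I$ square containing it has clock at least $K$.

**Proposition 4.1.** Let $S$ have depth $i$.

1. If $S'$ has depth $i'>i$ and $\|z_S-z_{S'}\|\le100r_i$, then $\kappa(S')\ge\kappa(S)+i'-i$.
2. If $j<i$ and $\|z_S-L_j\|=O(r_i)$, the increment of $S$ is $\Omega(4^{i-j}/K)$.
3. Each node is exposed with probability $O(\delta)$.

Let $\kappa^-(S)$ be the clock of the grandparent of $S$, or $0$ if there is none. Call $S$ *active* if $\kappa^-(S)<K$. Active squares have depth at most $K$, and their parents are active.

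The *rank* of an active square is the largest $k\le H$ such that $(\kappa^-(S),\kappa(S)]$ contains a multiple of $2^k$. It exists because this interval has length at least one. Squares of rank $H$ are *terminal*. They are exactly those with $\kappa^-(S)<K\le\kappa(S)$.

Let $N(S)$ be the block of $81\times81$ translates of $S$ centered at $S$. If $S$ has rank $k<H$, let $e(S)$ be the least multiple of $2^{k+1}$ exceeding $\kappa(S)$. The definition of rank gives
$$\kappa^-(S)<e(S)-2^k\le\kappa(S)<e(S)\le K.\tag{3}$$
The *cone* $\mathcal C(S)$ consists of the squares $S'\subset N(S)$ that either lie one level below $S$ (its *top* squares), or lie deeper and have a parent with clock less than $e(S)$. Its *leaves* are the members with clock at least $e(S)$. They partition the part of $N(S)$ inside the root.

Rank $k$ is *present* at $S'$ if $S'$ has rank $k$ or belongs to the cone of a square of rank $k$.

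**Proposition 4.2.**

1. If $S$ has rank $k<H$, every member of $\mathcal C(S)$ is active and lies at most $2^k+2$ levels below $S$. Every leaf has rank greater than $k$.
2. A square belongs to the cones of $O(1)$ squares of each rank. A point lies in $N(S)$ for $O(1)$ terminal squares $S$.
3. If rank $k$ is present at a square $S'$ of depth $i'$, and $\|z_{S'}-L_j\|=O(r_{i'})$, then $2^{i'-j}=O(\sqrt{K2^k})$.

For a square of side $r$, its *$k$-pixels* are the cells of the dyadic grid of spacing $\delta_kr$.

**Definition 4.3.** A *certificate* consists of the following data for each active square $S$, of rank $k$ and side $r$.

- A *table* $X_S$ on $S\times N(S)$, constant on pairs of $k$-pixels. Its values are multiples of $\delta_kr$ and satisfy $0\le X_S(z,z')\le\Lambda\|z-z'\|$.
- If $k<H$, a *potential* $\phi^{S,x}_{S'}$ on $N(S')$ for each center $x$ of a $k$-pixel in $S$ and each $S'\in\mathcal C(S)$. It is constant on the $k$-pixels of $S'$. Its values are multiples of $\delta_kr'$ in $[0,100\Lambda r]$, where $r'$ is the side of $S'$.

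With $S,x$ fixed and omitted from the notation, and with $k'$ the rank of $S'$, the data must satisfy:

- **(C1)** $|\phi_{S'}(z)-X_S(x,z)|\le5\Lambda\delta_kr$ if $S'$ is top and $z\in S'$.
- **(C2)** $|\phi_{S'}(z)-\phi_{S''}(z)|\le5\Lambda\delta_kr'$ if $S',S''\in\mathcal C(S)$ differ in depth by at most one and $z\in N(S')\cap N(S'')$.
- **(C3)** $\phi_{S'}(z')-\phi_{S'}(z)\le X_{S'}(z,z')+5\Lambda\max(\delta_k,\delta_{k'})r'$ if $z\in S'$ and $z'\in N(S')$.

For an OD pair $w$, let $S_w$ be the square containing $w^-$ with side in $[\Lambda\lambda_w,2\Lambda\lambda_w)$. The *claimed trip time* is $X_w=X_{S_w}(w^-,w^+)$ if $S_w$ is active, and $0$ otherwise. In the latter case $w^-$ is exposed.

The *required price* of link $a$ is
$$\ell_a(X)=\max\{X_S(a^-,a^+):S\text{ active},\ a^-\in S,\ \lambda_a/40\le\operatorname{side}(S)\le\lambda_a\},$$
with $\max\emptyset=0$. For terminal $S$, let $\mathcal A_S$ be the links with both ends in $N(S)$, and let $\operatorname{dist}^S_\ell$ be the distance using only these links and walks. Prices $\ell$ *support* the certificate if $\ell_a\ge\ell_a(X)$ for all $a$ and, for every terminal $S$,
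$$\operatorname{dist}^S_\ell(x,x')\ge X_S(x,x')\quad\text{for all pixel centers }x\in S,\ x'\in N(S).\tag{4}$$

**Proposition 4.4.** For every shift, the following hold.

1. For every $\ell\ge0$, some certificate satisfies $\operatorname{dist}_\ell-3\Lambda\delta\operatorname{side}(S)\le X_S\le\operatorname{dist}_\ell$ for all active $S$.
2. If $\ell\ge t_0$ supports a certificate, then $\sum_wd_wX_w\le D(\ell)+O(\delta)W$.

The *data of $S'$* are $X_{S'}$ and all potentials with subscript $S'$. The *rim* of a square $Q$ consists of the active squares $S'\subseteq Q$ within distance $200\operatorname{side}(S')$ of $\partial Q$.

**Proposition 4.5.** At most $2^{O(K\delta^{-5})}$ assignments of data to the rim of $Q$ satisfy the constraints among its members.

It remains to pay for (4). For terminal $S$, let each $\ell_a$, $a\in\mathcal A_S$, be a convex combination of those prices in $\{0,\delta\lambda_a,\dots,\Lambda\lambda_a\}$ at which $f_a^*(0,\cdot)$ is finite. Charge the same combination of the values of $f_a^*(0,\cdot)$. By convexity, this charge is at least $f_a^*(0,\ell_a)$. Let $\psi_S(X_S)$ be the least total charge subject to (4), or $\infty$ if (4) cannot be met. Writing (4) with node potentials makes this a linear program.

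A link is *frozen* if it belongs to some $\mathcal A_S$. In that case $81\operatorname{side}(S)>\lambda_a\ge1$, so $S$ has depth less than $I$, and $a^-$ is exposed by Proposition 4.1(1). Each link is therefore frozen with probability $O(\delta)$.

#### 4.2.3 Upper bounds from flows

The *owner* $Q_a$ of link $a$ is the smallest square containing both its ends. The link is *usable* if it is not frozen and $\operatorname{side}(Q_a)\le\lambda_a/\delta$. Let $Q_w$ be the square containing $w^-$ with side in $[\Lambda\lambda_w/\delta,2\Lambda\lambda_w/\delta)$. The pair $w$ is *good* if $Q_w$ contains the ball of radius $\Lambda\lambda_w$ about $w^-$. By (2), each link is usable, and each pair is good, with probability $1-O(\delta)$.

**Bundles.** Round the ends of each usable link to the grid of spacing $\delta^2\operatorname{side}(Q_a)$. Each end moves by at most $\delta\lambda_a$. Links with the same owner and rounded ends form a *bundle*, viewed as one arc. A square owns $O(\delta^{-8})$ bundles. Each usable link receives a *load* $v_a\in[0,2\Lambda W]$ that is a multiple of $\upsilon=\delta W/(nR)$, and other links have load zero. A bundle's capacity is the sum of its loads.

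**Commodities.** Let $Q$ have depth $i\le I$, and let $2^k$ be the largest power of two dividing $i+1$. The *hubs* of $Q$ are the points of the grid of spacing $\delta_k^2r_i$ in its closure. For each hub, one commodity of *order* $k$ is *born* at $Q$ with that hub as its source. The descendants of $Q$ at depths $i+1,\dots,\min(i+2^k,I)$ *inherit* it, and it *expires* at depth $i+2^k$. Commodities born at that depth have higher order. A square inherits commodities of order $k$ from at most one ancestor, so it inherits $O(\delta_k^{-4})$ of them.

**Labels.** The *balance* of a flow is its net outflow, a signed measure of total mass zero. For such a measure $\mu$, let $\|\mu\|_{\rm tr}$ be the transportation norm: the least total amount times length of walks with balance $\mu$.

For a square $Q$ of side $r$ and an order $k$, fix a polygonal curve in its closure, of length $O(r/\delta_k^2)$, that covers the grid lines of spacing $\delta_k^2r$, including $\partial Q$. Put $n_k=2^k\delta_k^{-4}$ and place $n_k+1$ equally spaced portals along the curve. A *label* of $Q$ gives each inherited commodity $o$ of order $k$ a measure
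$$\mu_Q^o=\frac m{n_k}\sum_{j=1}^{n_k}(\mathbf 1_{z_j}-\mathbf 1_{z_j'}).\tag{5}$$
Here $z_j,z_j'$ are portals, $\mathbf 1_z$ is a unit mass at $z$, and $m$ is zero or an integer power of $1+1/n_k$ in $[\delta_k^54^{-I}W,\ W/\delta]$. There are at most $4^{n_k}$ multisets of $n_k$ portals. The logarithm of the number of labels is therefore
$$O\Big(\sum_{k\le H}\delta_k^{-4}(n_k+H)\Big)=O(K\delta^{-8}).\tag{6}$$

**Local routing.** Given the labels of $Q$ and its children, and its bundle capacities, consider the following linear program.

- Each commodity born at $Q$, or inherited and not expiring, chooses flows on the bundles of $Q$. These flows jointly respect the capacities.
- Each expiring commodity chooses flows on *virtual arcs*, which are ordered pairs of hubs.
- Each good pair with $Q_w=Q$ adds $\theta d_w$ to the virtual arc joining the hubs nearest its ends.
- For $o$ born at $Q$, the measure $\mu_Q^o$ is the balance of the total flow on the virtual arcs leaving its source.

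Let $\pi^o$ be the balance of the flow chosen by $o$. The program computes
$$\omega_Q=\min\ \Lambda\sum_o\Big\|\mu_Q^o-\pi^o-\sum_{Q'\text{ child of }Q}\mu_{Q'}^o\Big\|_{\rm tr},$$
where $\mu_{Q'}^o=0$ unless $Q'$ inherits $o$. Finally, let $\omega_0$ be the cost, at demand $\theta d$, of walking good pairs to and from their hubs and walking all other pairs directly.

**Proposition 4.6.**

1. For every shift, plan, choice of loads and choice of labels,
$$g_\theta(y)\le\sum_a\big[f_a(y_a,v_a)+2\Lambda\delta\lambda_av_a\big]+\omega_0+\sum_Q\omega_Q .$$
2. Fix an optimal flow for $g_\theta(y^*)$, with link flows $v^*$ and walking cost $\omega^*$. On usable links, let $v_a$ be $v_a^*$ rounded down to a multiple of $\upsilon$. Then labels can be chosen for each shift so that $\mathbb E[\omega_0+\sum_Q\omega_Q]\le\omega^*+O(\delta)W$.

#### 4.2.4 Algorithm for CCBCEP

A *configuration* consists of a certificate, labels, loads, and a plan $y\in\Upsilon_\tau$. The plan may expand only usable links, and each $(c_a+y_a)/c_a$ must be an integer power of $1+\delta$. The *value* of a configuration is
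$$\begin{aligned}V={}&\sum_a\big[f_a(y_a,v_a)+2\Lambda\delta\lambda_av_a+f_a^*(y_a,\ell_a(X))+(\theta-1)\eta G_a(y_a)\big]\\&+\omega_0+\sum_Q\omega_Q+\sum_{S\text{ terminal}}\psi_S(X_S)-\sum_wd_wX_w .\end{aligned}$$
Finite values of $f_a^*$ involve $p$th roots. We round each upward by at most $\delta W/n$. By Proposition 4.2(2), this changes $V$ by $O(\delta)W$, and we ignore it below.

**Proposition 4.7.** Every configuration, for every shift, satisfies $J(y)\le V+O(\delta)W$. For every $y^*\in\Upsilon_\tau$, some shift has a configuration with $V\le J(y^*)+O(\delta)W$.

**Proposition 4.8.** A configuration of least value over all shifts can be found in time $(\sigma\Delta/\delta)^{O(\delta^{-9})}$, where $\sigma$ is the input length.

**Algorithm 1.**

1. Set $\theta=1+\epsilon/(4p\Lambda)$, and take $\delta$ to be a sufficiently small constant multiple of $\epsilon^2$, rounded down to a power of two.
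2. Form the subinstances of Proposition 3.3.
3. For each subinstance and each cardinality bound $0,\dots,\min(\tau,n)$, find a configuration of least value.
4. By a knapsack recursion, choose one bound per subinstance so that the bounds sum to at most $\tau$ and the total value, in the original units, is least.
5. Return the union of the chosen plans, with $y_a=0$ on $\mathcal A_0$.

**Theorem 4.9.** Fix $p$, $\Lambda$ and $\epsilon\in(0,1]$. For every instance of Section 2 satisfying Assumptions 2.1 and 2.2, Algorithm 1 deterministically returns $y\in\Upsilon_\tau$ with
$$F^*(y)\le\inf_{\Upsilon_\tau}F^*+\epsilon W\le(1+\epsilon)\inf_{\Upsilon_\tau}F^* .$$
Its running time is $\sigma^{\operatorname{poly}(p,\Lambda,1/\epsilon)}$. The same guarantee can be obtained if each $y_a$ must belong to an explicitly listed finite set containing zero.

Taking $\tau=|\mathcal A|$ gives the classical BCEP.

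## 5 Conclusion

For networks in the plane with bounded speeds and BPR travel times of fixed power, we have shown the following.

- Link selection and capacity levels can be optimized jointly to any fixed accuracy in polynomial time, with cost measured at the exact user equilibrium.
- The running time cannot also be polynomial in $1/\epsilon$ unless P = NP, already for $\Lambda=3$.

The exponent is far too large for practical use. A natural next question is whether it can be made independent of $\epsilon$. Our counting argument also relies on square boundaries being one-dimensional, so higher dimensions remain open.

## A Omitted Proofs

### A.1 Proof of Proposition 3.1

Let $v$ be a UE under $y$, let $\ell=t(y,v)$, and write $f(v)=\sum_af_a(y_a,v_a)$. By Assumption 2.2, a walk between nodes can be replaced by a road path at no greater cost. Hence $D(\ell)=\langle\ell,v\rangle=T(y)$ and $\sum_af_a^*(y_a,\ell_a)=T(y)-f(v)$.

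Use $\ell$ in (1) for a lower bound and the flow $\theta v$ for an upper bound. Since $t_a(y_a,\theta v_a)\le\theta^pt_a(y_a,v_a)$,
$$f(v)+(\theta-1)T(y)\le g_\theta(y)\le f(v)+(\theta-1)\theta^pT(y).$$
In particular, $g_1(y)=f(v)$. Subtract this and use $T(y)\le\Lambda W$. ∎

### A.2 Proof of Proposition 3.2

Take a set cover instance with $q$ elements, $m$ sets and budget $\tau$, and put $M=q+m$. Place element $i$ at $(0,i)$, set $j$ at $(M,j)$, and a destination at $(2M,0)$. Each element sends one unit to the destination.

Join each element to the sets containing it by links of constant time $M$. Join each set to the destination by a link of time $M+M(v/(1/m+y))^p$, with $u=Mq^2$. Only these last links are expandable, and $G=0$. Add a fallback link of constant time $3\|x-x'\|$ between every ordered pair of nodes. Both assumptions hold with $\Lambda=3$, and every trip takes at least $2M$.

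If $\tau$ sets cover all elements, expand their links fully. Every element then has a route of time at most $2M+1/q$, so $T\le2Mq+1$.

Otherwise, every plan leaves some element uncovered by the expanded sets. If this element uses a fallback link, its time is at least $2M+2$. If it does not, it uses an unexpanded link carrying at least $1/m$, and its time is at least $3M\ge2M+2$. Thus $T\ge2Mq+2$. All numbers are polynomially bounded, which proves both claims. ∎

### A.3 Proof of Proposition 3.3

Put $M=\Lambda n/\delta$ and $q=1/\delta$. Say that $w$ *needs* $a$ if $\lambda_w/M\le\lambda_a\le\Lambda\lambda_w$ and $\|a^--w^-\|\le\Lambda\lambda_w$.

For $s\in\{0,\dots,q-1\}$, partition the positive reals into bands $[M^{s+jq},M^{s+(j+1)q})$, $j\in\mathbb Z$. The interval $[\lambda_w/M,\Lambda\lambda_w]$ contains at most three powers of $M$, so it is split for at most three values of $s$. Choose $s$ so that the split pairs contribute at most $3\delta W$ to $W$, and discard those pairs.

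Join each remaining pair to the links it needs. The components of this bipartite graph that contain a pair are the subinstances. Within a component, all lengths lie in one band, and the diameter is $O(n)$ times the upper end of that band. Dividing by its lower end proves (1).

Let $\ell\ge t_0$. On a cheapest route for a retained pair $w$, every link not needed by $w$ is shorter than $\lambda_w/M$. Walking all such links costs at most $n\Lambda\lambda_w/M=\delta\lambda_w$. Restricting the link set cannot decrease a distance. Hence $|D(\ell)-\sum_jD^j(\ell)|=O(\delta)W$, uniformly in $\ell$. After replacing $D$ by $\sum_jD^j$, the maximum in equation (1) separates over subinstances, with $\ell_a=t_{a,0}$ on $\mathcal A_0$. Applying this to $g_\theta$ and $g_1$ proves the second claim. ∎

### A.4 Proof of Proposition 4.1

(1) Since $r_{i'}\le r_i/2$, we have $200r_{i'}+\|z_{S'}-L_j\|\le200r_i+\|z_S-L_j\|$. Thus no term of the sum decreases.

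(2) Put $h=\|z_S-L_j\|$. The parent's $j$th denominator is at least $399r_i+h$. The $j$th term therefore grows by at least
$$r_j^2\big[(200r_i+h)^{-2}-(399r_i+h)^{-2}\big]=\Omega(4^{i-j}),$$
and no other term decreases.

(3) For a node $x$, let $Z_j=r_j/\|x-L_j\|$. The clock of its depth-$I$ square is at most $I+1+K^{-1}\sum_{j\le I}Z_j^2$. By equation (2), $\Pr[Z_j\ge s]=O(1/s)$ for $1\le s\le K$. Thus some $Z_j$ reaches $K$ with probability $O(I/K)$, and $\mathbb E[\min(Z_j,K)^2]=O(K)$. After truncating the $Z_j$ at $K$, the bound on the clock has mean $O(I)$. Markov's inequality gives total probability $O(I/K)=O(\delta)$. ∎

### A.5 Proof of Proposition 4.2

(1) Every $S'\in\mathcal C(S)$ satisfies $\kappa^-(S')<e(S)$. If $S'$ is not top, this follows from the condition on its parent. If it is top and has a grandparent, apply Proposition 4.1(1) to that grandparent and $S$. So $S'$ is active.

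If $S'$ is $h\ge3$ levels below $S$, then
$$\kappa(S)+h-2\le\kappa^-(S')<e(S)\le\kappa(S)+2^k,$$
which bounds $h$. If $S'$ is a leaf, its interval contains $e(S)$, so its rank exceeds $k$.

(2) Suppose $S'$ belongs to the cones of two rank-$k$ squares $S_1,S_2$, where $S_2$ is at least three levels below $S_1$ and at least three above $S'$. Proposition 4.1(1) and equation (3) give
$$e(S_1)-2^k\le\kappa(S_1)\le\kappa^-(S_2)<e(S_2)-2^k\le\kappa(S_2)\le\kappa^-(S')<e(S_1).$$
Hence $0<e(S_2)-e(S_1)<2^k$, which is impossible for multiples of $2^{k+1}$. The squares in question thus occupy at most five depths, with $O(1)$ squares at each.

If two terminal squares with intersecting blocks were at least three levels apart, we would similarly obtain $K\le\kappa(S_1)\le\kappa^-(S_2)<K$. This proves the second assertion.

(3) We may assume $i'-j>3$. In each of the following cases, we find a square with increment less than $2^{k+1}$.

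- If $S'$ has rank $k<H$, take $S'$. Its interval contains no multiple of $2^{k+1}$.
- If $S'$ has rank $k=H$, take its grandparent, whose clock is less than $K$.
- If $S'\in\mathcal C(S)$ is at most three levels below the rank-$k$ square $S$, take $S$.
- If $S'$ lies deeper in that cone, take its grandparent. The clocks of this square and its parent both lie in $[\kappa(S),e(S))$.

The chosen square is at most three levels above $S'$ and within distance $O(r_{i'})$ of it. Proposition 4.1(2) gives $4^{i'-j}/K=O(2^k)$. ∎

### A.6 Proof of Proposition 4.4

(1) On each pair of pixels, define $X_S$ by rounding down the infimum of $\operatorname{dist}_\ell$. On each pixel, define $\phi_{S'}^{S,x}$ by rounding down the infimum of $\operatorname{dist}_\ell(x,\cdot)$. These values lie below the corresponding distances by at most $3\Lambda\delta_kr$ and $2\Lambda\delta_kr'$, respectively. The range conditions, (C1) and (C2) follow directly, and (C3) follows from the triangle inequality.

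(2) Let $B$ be a sufficiently large constant, and put $\beta_k=B(\delta+\sum_{j>k}\delta_j)\le3B\delta$. We prove the following by downward induction on $k$.

**Claim.** Let $S$ have rank $k$ and side $r$. Every route $P$ inside the root, from $z_0\in S$ to $z_1$, with $\operatorname{len}(P)\le20r$ satisfies
$$X_S(z_0,z_1)\le\operatorname{cost}_\ell(P)+\beta_k\max(\operatorname{len}(P),r).$$

Applying the claim to $S_w$ and a cheapest route for $w$, and summing over the pairs with $S_w$ active, proves the proposition.

If $k=H$, the route uses only links of $\mathcal A_S$. Extend it by walks to the two pixel centers, at cost at most $\Lambda\delta r$, and apply (4).

Now let $k<H$. Let $x$ be the center of the pixel containing $z_0$, and consider the potentials $\phi^{S,x}$. All points below lie in both $N(S)$ and the root. Let $s(z)$ be the side of the leaf containing $z$, and let $\Phi(z)$ be the value of that leaf's potential at $z$.

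*Step 1: two regularity properties.* First,
$$\|z-z'\|\le40s(z)\quad\Longrightarrow\quad s(z)/2\le s(z')\le2s(z).\tag{7}$$
By Proposition 4.1(1), the square of side $s(z)/2$ containing $z'$ has clock at least $e(S)$. This gives the lower bound. If $s(z')>s(z)$, exchanging the points gives the upper bound.

Second, for $S'\in\mathcal C(S)$ of side $r'$ and $z\in N(S')$,
$$|\Phi(z)-\phi_{S'}(z)|=O(\delta_kr').\tag{8}$$
If $z\in S'$, sum (C2) along the chain from $S'$ to the leaf containing $z$. The errors decrease geometrically. Otherwise, it suffices to find a cone square $S''\ni z$ within one level of $S'$ and use (C2) once more. If $S'$ is top, take the top square containing $z$. If not, take the square containing $z$ one level above $S'$. Either this square is top, or its parent has a smaller clock than the parent of $S'$ by Proposition 4.1(1). In both cases it belongs to the cone.

*Step 2: cutting the route.* Call a link $a$ of $P$ *long* if $\lambda_a\ge8s(a^-)$. Removing the long links leaves subroutes that we call *stretches*. A stretch starting at $z$ is *short* if its length is less than $s(z)$.

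Every other stretch can be cut into parts of length between $s(z)$ and $20s(z)$, where $z$ is the start of the part. While the remaining length exceeds $20s(z)$, cut at the first point not interior to a link at which the length traveled is at least $s(z)$. By (7), a link straddling length $s(z)$ is shorter than $16s(z)$. So the part is shorter than $17s(z)$. The remainder is longer than $3s(z)$, which by (7) exceeds the value of $s$ at its start.

A short stretch that starts at $z$ and adjoins a long link $a$ satisfies
$$s(z)\le\lambda_a/4.\tag{9}$$
If it precedes $a$, then (7) gives $s(z)\le2s(a^-)\le\lambda_a/4$. If it follows $a$, then $z=a^+$, and $s(z)>\lambda_a/4$ would imply $s(a^-)>\lambda_a/8$ by (7), a contradiction.

*Step 3: summing the increases of $\Phi$.* Put $\beta'=\beta_k-B\delta_k/2\ge B\delta/2$. Let $P'$ be a part or a short stretch, from $z$ to $z'$. The leaf $S'$ containing $z$ has rank $k'>k$. By (8), (C3) and induction,
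$$\Phi(z')-\Phi(z)\le X_{S'}(z,z')+O(\delta_{k'})s(z)\le\operatorname{cost}_\ell(P')+\beta'\max(\operatorname{len}(P'),s(z)).$$
Here we used $\beta_{k'}\le\beta_k-B\delta_{k'}$ and $\delta_k\le\delta_{k'}$, with $B$ large.

For a long link $a$, let $S'$ be the largest cone square containing $a^-$ with side at most $\lambda_a$. Either its side exceeds $\lambda_a/2$, or it is top and has side $r/2\ge\lambda_a/40$. Hence $X_{S'}(a^-,a^+)\le\ell_a(X)\le\ell_a$. By (8) and (C3),
$$\Phi(a^+)-\Phi(a^-)\le\ell_a+O(\delta)\lambda_a\le\ell_a+\beta'\lambda_a/2 .$$

By (9), the at most two short stretches adjoining $a$ contribute a further error of at most $\beta'\lambda_a/2$. A short stretch adjoining no long link is all of $P$ and contributes at most $\beta'r$. Summing gives
$$\Phi(z_1)-\Phi(z_0)\le\operatorname{cost}_\ell(P)+\beta'\max(\operatorname{len}(P),r).$$
Finally, $X_S(x,z_0)=0$ and $X_S(x,z_1)=X_S(z_0,z_1)$. By (C1) and (8),
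$$X_S(z_0,z_1)\le\Phi(z_1)-\Phi(z_0)+O(\delta_kr).$$
The reserve $\beta_k-\beta'=B\delta_k/2$ absorbs the last term. None of the hidden constants depends on $B$ or $k$, so one choice of $B$ works throughout. ∎

### A.7 Proof of Proposition 4.5

The rim has $O(2^h)$ squares $h$ levels below $Q$. Since $\partial Q$ lies on the grid lines of its own depth, Proposition 4.2(3) shows that rank $k$ is present at $O(\sqrt{K2^k})$ rim squares. By Proposition 4.2(2), each of them stores $O(\delta_k^{-4})$ entries associated with rank $k$.

The parent of every rim square other than $Q$ is in the rim. Choose the data from the top down.

- A table entry, or a potential entry on a top square of its cone, has $O(1/\delta_k)$ possible values.
- Any other potential entry below $Q$ has $O(1)$ possible values given the parent's data, by (C2).
- A potential entry on $Q$ has $O(2^{2^k}/\delta_k)$ possible values, by Proposition 4.2(1).

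Since $2^k\le\sqrt{K2^k}$, the logarithm of the number of assignments is
$$O\Big(\sum_{k=0}^H\sqrt{K2^k}\,\delta_k^{-5}\Big)=O\Big(K\delta^{-5}\sum_{j\ge0}2^{-j/2}(j+1)^{10}\Big)=O(K\delta^{-5}).\qquad∎$$

### A.8 Proof of Proposition 4.6

(1) Working upward, we construct a flow with balance $\mu_Q^o$ for each commodity $o$ at $Q$. If $o$ is not expiring, add its flows in the children, its bundle flow, and walks attaining its term in $\omega_Q$.

If $o$ is born at $Q$, this flow has a single source. After discarding cycles, it decomposes into routes to the heads of the virtual arcs leaving that source, in the required amounts. Substitute these routes for the virtual arcs. Together with the walks paid for in $\omega_Q$ and $\omega_0$, they serve the expiring commodities and the good pairs with $Q_w=Q$.

All demand is now served within the bundle capacities. Split each bundle's flow among its links without exceeding their loads. Connecting to the true link ends costs at most $2\Lambda\delta\lambda_a$ per unit. The bound follows because $f_a$ is nondecreasing in flow.

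(2) Decompose the optimal flow into cheapest routes without consecutive walks, independently of the shift. Their total amount times length is at most $2\Lambda W$. Each route $P$ has at most $3\operatorname{len}(P)$ segments, since links and trips have length at least one.

Turn every unusable link into a walk along the same segment. This adds expected cost $O(\delta)W$. Also $\mathbb E\,\omega_0=O(\delta)W$, and it remains to handle the good pairs.

*Pieces.* A route of a good pair $w$ is a single *piece* in $Q_w$. Given a piece in a square $Q$ of depth less than $I$, remove the links owned by $Q$ and cut the remainder wherever it passes between children. The results are pieces in the children. No remaining link is cut, and pieces at depth $I$ contain only walks.

Each end of a piece either lies on the boundary of its square or is an *inner end*, meaning an end of the route or of a removed link. The number of pieces of $P$ at depth $i$ satisfies
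$$N_i\le1+\#\{\text{usable }a\in P:\operatorname{side}(Q_a)>r_i\}+Y_i,\tag{10}$$
where $Y_i$ counts incidences between segments of $P$ and lines of $L_i$. By equation (2), $\mathbb E\,Y_i=O(\operatorname{len}(P)/r_i)$. Also $N_i=O(\operatorname{len}(P))$ always, because $r_i\ge2^{-7}$. The pieces in any square thus have total amount $O(W)\le W/\delta$.

*Commodities.* A piece inherits the commodity of its parent piece. At $Q_w$, and whenever its commodity expires, *reassign* it: put its amount on the virtual arc joining the hubs nearest its ends, and give it the commodity born at that arc's tail. This moves each end by at most $\delta_k^2r_i$, where $k$ is the new order.

The reassignment depths $i_0<i_1<\cdots$ of a route depend only on $\lambda_w$, and not on the shift. Their orders satisfy $k_0<k_1<\cdots$ and $i_{s+1}=i_s+2^{k_s}$.

*Labels.* Let $\hat\mu_Q^o$ be the exact balance of the pieces of an inherited commodity $o$ in $Q$. Let $m$ be their total amount, $k$ the order, and $r$ the side of $Q$. We round $\hat\mu_Q^o$ to the form (5).

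First move each inner end to the curve, by at most $\delta_k^2r$. Order the starting points along the curve and split their mass into $n_k$ consecutive equal portions. Move each portion to the last portal not after its first point. This costs at most $2m/n_k$ times the length of the curve. Treat the finishing points in the same way, and round $m$ down to a power of $1+1/n_k$. Apart from the inner ends, the error in $\|\cdot\|_{\rm tr}$ is $O(mr\delta_k^22^{-k})$.

If the rounded mass is below the permitted range, use the zero measure. The sides of all squares of depth at most $I$ sum to at most $4^I$. These omissions therefore contribute a total error $O(\sum_k\delta_k^{-4}\delta_k^5W)=O(\delta)W$.

*Total error.* Per unit of flow on $P$, the terms $Y_i$ in (10) contribute expected reassignment and rounding error
$$\sum_sO\big(\delta_{k_s}^2+2^{k_s}\delta_{k_s}^22^{-k_s}\big)\operatorname{len}(P)=O(\delta)\operatorname{len}(P).$$
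The other terms of (10), and the inner ends, contribute $O(\delta^2r_i)$ at depth $i$ for the route and for each removed link. These are geometric series over $r_i\le2\Lambda\lambda_w/\delta$ and $r_i\le\lambda_a/\delta$, respectively. They also sum to $O(\delta)\operatorname{len}(P)$.

*Local costs.* Send the flow of each removed link along its bundle, and use the virtual flows defined above. With exact balances and unrounded ends, every term of $\omega_Q$ vanishes, except those of nonexpiring commodities at depth $I$. These sum to at most the walking cost of the routes.

By the triangle inequality, each reassignment or rounding error enters at most two terms. Rounding link ends adds at most $2\Lambda\delta\sum_a\lambda_av_a^*=O(\delta)W$. Reducing bundle flows to the rounded capacities adds at most $\Lambda n\upsilon R=O(\delta)W$. This proves the claim. ∎

### A.9 Proof of Proposition 4.7

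Take a configuration of finite value. Let $\ell_a$ be the maximum of $t_{a,0}$, $\ell_a(X)$, and the prices assigned to $a$ by the terminal linear programs. These prices support the certificate. The function $f_a^*$ is nonnegative and vanishes at $t_{a,0}$, and frozen links have $y_a=0$. Hence
$$\sum_af_a^*(y_a,\ell_a)\le\sum_af_a^*(y_a,\ell_a(X))+\sum_S\psi_S(X_S).$$
Equation (1) and Proposition 4.4(2) then give
$$g_1(y)\ge\sum_wd_wX_w-\sum_af_a^*(y_a,\ell_a(X))-\sum_S\psi_S(X_S)-O(\delta)W .$$
Combining this with Proposition 4.6(1) proves the first statement.

For the second, fix $y^*$. On usable links, obtain $y_a$ by rounding $y_a^*$ down to a permitted value, and put $y_a=0$ elsewhere. Then $y\le y^*$, so $y\in\Upsilon_\tau$ and $G(y)\le G(y^*)$. Take the loads and labels of Proposition 4.6(2). Since $f_a(y_a,v_a)\le(1+\delta)^pf_a(y_a^*,v_a^*)$ and $g_\theta(y^*)\le2\Lambda W$,
$$\mathbb E\Big[\sum_a\big(f_a(y_a,v_a)+2\Lambda\delta\lambda_av_a\big)+\omega_0+\sum_Q\omega_Q\Big]\le g_\theta(y^*)+O(\delta)W.\tag{11}$$

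Let $\ell^*$ attain the maximum in (1) for $g_1(y^*)$. Then
$$\sum_af_a^*(y_a^*,\ell_a^*)=D(\ell^*)-g_1(y^*)\le\Lambda W .$$
Let $\ell_a^\circ$ be $\min(\ell_a^*,\Lambda\lambda_a)$ rounded down to a multiple of $\delta\lambda_a$. Capping a price at the walking cost changes no distance, so $D(\ell^\circ)\ge(1-\delta)D(\ell^*)$. Take the certificate given by Proposition 4.4(1) for $\ell^\circ$. It has three properties.

- We have $\ell_a(X)\le\operatorname{dist}_{\ell^\circ}(a^-,a^+)\le\ell_a^*$. Hence $f_a^*(y_a,\ell_a(X))\le f_a^*(y_a^*,\ell_a^*)$.
- The prices $\ell^\circ$ satisfy (4), so $\psi_S\le\sum_{a\in\mathcal A_S}f_a^*(y_a^*,\ell_a^*)$. Each link appears in $O(1)$ such sums, and only when it is frozen. Hence $\mathbb E\sum_S\psi_S=O(\delta)W$.
- Unless $w^-$ is exposed, $X_w\ge\operatorname{dist}_{\ell^\circ}(w^-,w^+)-O(\delta)\lambda_w$. Hence $\mathbb E\sum_wd_wX_w\ge D(\ell^*)-O(\delta)W$.

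Together with (11), these give $\mathbb E\,V\le J(y^*)+O(\delta)W$. Some shift satisfies this bound. ∎

### A.10 Proof of Proposition 4.8

There are $O(R^2K^2)$ shifts. Fix one, and process the complete quadtree of depth $K$ upward. A *state* of $Q$ consists of its rim data, its label if it has one, and the number of expanded links owned by $Q$ or its descendants.

Apart from the constant $\omega_0$, assign each term of $V$ to a square: a link term to its owner, $\omega_Q$ and $\psi_Q$ to $Q$, and the term of $w$ to $S_w$. For each state, store the least sum of the terms assigned within $Q$, subject to all certificate constraints among squares contained in $Q$.

A transition chooses states for the four children, together with the data, label and bundle capacities of $Q$. This information suffices for three reasons.

- A constraint involves either one square, or two squares whose depths differ by at most one and whose blocks intersect. Two such squares are within $120$ times the smaller side of each other. If both lie in $Q$ but not in a common child, each is $Q$ itself or belongs to a child's rim. All new constraints can therefore be checked.
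- The rim of $Q$ is contained in the union of $\{Q\}$ and the children's rims.
- If $Q$ owns $a$, its ends lie in different children. Every square $S$ in the definition of $\ell_a(X)$ lies in the child containing $a^-$, within distance $\lambda_a\le40\operatorname{side}(S)$ of that child's boundary. So $\ell_a(X)$ is known.

Compute $\omega_Q$ and $\psi_Q$ by linear programming. Minimize the link terms by a knapsack recursion that tracks the bundle loads and the number of expansions. Each link has $O(nR/\delta)$ possible loads and $O(1+\delta^{-1}\log(1+u_a/c_a))$ possible expansions.

There are $O(4^K)$ squares. By Proposition 4.5 and (6), each has at most
$$2^{O(K\delta^{-8})}(nR/\delta)^{O(\delta^{-8})}$$
transitions. Substituting the bound on $K$ proves the claim. ∎

### A.11 Proof of Theorem 4.9

Fix $y^*\in\Upsilon_\tau$. Its restrictions to the subinstances give one admissible choice of cardinality bounds in Step 4. The values of $W$ for the subinstances sum to at most $W$, and $G_a(0)\le G_a(y_a^*)$ on $\mathcal A_0$. Propositions 3.3 and 4.7 therefore show that the returned plan satisfies
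$$J(y)\le J(y^*)+O(\delta)W .$$
By Proposition 3.1,
$$F^*(y)\le F^*(y^*)+(\theta^p-1)\Lambda W+\frac{O(\delta)W}{\theta-1}\le F^*(y^*)+\epsilon W,$$
because our choices of $\theta$ and $\delta$ make each error term at most $\epsilon W/2$. Take the infimum over $y^*$ and use $F^*\ge W$.

Each subinstance has width $(n/\delta)^{O(1/\delta)}$. Proposition 4.8 thus bounds the total time by $(\sigma/\delta)^{O(\delta^{-10})}$, which has the stated form.

For finite sets of permitted expansions, use those sets in place of the geometric grids, and take $y_a=y_a^*$ on usable links in Section A.9. The rest of the proof is unchanged. ∎
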